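\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\tL}{\widetilde{L}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\tH}{\widetilde{\mathcal{H}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}

\begin{document}
\title{\textbf{Stochastic homogenization of control problems without controllability in finite-range environments}}
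\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove almost sure homogenization for optimal control problems whose state dynamics need not be controllable in any sense. The control set is compact, the dynamics is deterministic and Lipschitz, and the running cost is bounded, uniformly continuous and stationary with a finite range of dependence. When the cost oscillates in all state variables, we require only that no convexified velocity set is $\{0\}$, and that the reversible velocities nowhere span exactly a line. The second requirement is unnecessary for single-input affine systems and for random potentials. We identify the effective Lagrangian and homogenize the associated noncoercive Hamilton--Jacobi equation. Examples show that neither requirement can be dropped in general, and that with a merely stationary ergodic cost homogenization can fail even for the Heisenberg system.
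\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns optimal control in a random environment when the controller cannot move the state in every direction. Let $U$ be a compact metric space, let $1\le\nu\le d$, and let $\pi\colon\R^d\to\R^\nu$ be the projection on the first $\nu$ coordinates. The Lagrangian is a random field
\[
L\colon\R\times\R^d\times\R^\nu\times U\times\Omega\to\R
\]
on a probability space $(\Omega,\cF,P)$, stationary in its third argument. A measurable control $u\colon[t,T]\to U$ drives the state by
\begin{equation}\label{dyn}
\dot x(s)=f(x(s),u(s)),\qquad x(t)=x,
\end{equation}
and the value function is
\begin{equation}\label{value}
V_\eps(t,x,\omega)=\inf_u\left\{\int_t^TL\Big(s,x(s),\frac{\pi x(s)}{\eps},u(s),\omega\Big)ds+\psi(x(T))\right\}.
\end{equation}
The case $\nu=d$ is the problem studied by Van-Brunt \cite{VB}. Taking $\nu<d$ allows the environment to depend, for instance, on the position of a vehicle but not on its heading.

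Let $F(x)=\co f(x,U)$ be the convex hull of the available velocities. We want to show that $V_\eps$ converges as $\eps\to0$ to
\begin{equation}\label{limit}
\tV(t,x)=\inf\left\{\int_t^T\tL(s,\xi(s),\dot\xi(s))\,ds+\psi(\xi(T))\ :\ \xi(t)=x,\ \dot\xi\in F(\xi)\text{ a.e.}\right\}
\end{equation}
for a deterministic \emph{effective Lagrangian} $\tL$, the infimum being over Lipschitz curves. If the sets $f(x,U)$ are convex, this is a control problem with the original dynamics \eqref{dyn} and running cost $\tL(s,x,f(x,u))$.

The corresponding Hamiltonians are
\begin{align}
\mathcal H(t,x,y,p,\omega)&=\max_{u\in U}\{-p\cdot f(x,u)-L(t,x,y,u,\omega)\},\\
\tH(t,x,p)&=\sup_{v\in F(x)}\{-p\cdot v-\tL(t,x,v)\},\label{Heff}
\end{align}
and $V_\eps$ is the viscosity solution (see \cite{BCD}) of
\begin{equation}\label{HJ}
-\partial_tV_\eps+\mathcal H\Big(t,x,\frac{\pi x}{\eps},D_xV_\eps,\omega\Big)=0,\qquad V_\eps(T,\cdot)=\psi .
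\end{equation}
Unless the origin is interior to $F(x)$, the Hamiltonian $\mathcal H$ is not coercive.

\subsection{Background and earlier results}

Stochastic homogenization of convex coercive Hamilton--Jacobi equations is due to Souganidis \cite{Sou} and to Rezakhanlou and Tarver \cite{RT}. Van-Brunt \cite{VB} set out to extend this theory to general state dynamics, with an effective Lagrangian attached to the original dynamics. His theorem covers all stationary ergodic environments, under hypotheses which imply that every velocity in a fixed ball around the origin is available. They exclude systems with fewer controls than states, and systems with a drift that cannot be cancelled.

Much less is known without this form of controllability. For periodic environments we refer to \cite{AB,Bar}. In random environments, Cardaliaguet and Souganidis \cite{CS} homogenized the $G$-equation, for which controllability is recovered at large scales. Dirr, Dragoni, Mannucci and Marchi \cite{DDMM} treated Carnot groups. Their environment is stationary under the group translations and is rescaled by the group dilations, so the microscopic system is again controllable. With the Euclidean scaling of \eqref{value}, the Lie brackets disappear at the microscopic scale.

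The closest result is that of Davini, Saona and Ziliotto \cite{DSZ}, which builds on the discrete model of Garnier and Ziliotto \cite{GZ}. They assume a finite range of dependence and allow two players, hence nonconvex Hamiltonians. Their dynamics must be independent of the state and \emph{oriented}: all velocities have a uniformly positive component in one fixed direction. For control problems we remove the first restriction and replace the second by the exclusion of two degeneracies, each of which can really destroy homogenization. The velocity sets may rotate, change dimension, and contain the origin at some points but not at others.

Several of our tools are borrowed. Formula \eqref{Linf} below is the one used in \cite{VB}. Martingale concentration for minimal costs goes back to Kesten \cite{Kes}, see also \cite{ACS}, and we use it across slabs as in \cite{DSZ}. Lemma \ref{animal} is a version of the greedy lattice animal bound \cite{Mar1}. The lower semicontinuity of $\tL$ at the boundary of $F(x)$ is an analogue of Martin's theorem for directed percolation \cite{Mar2}. Waiting in a rare favourable region is the familiar mechanism behind flat parts of effective Hamiltonians. Our ergodic counterexample uses long segments on a sparse sequence of scales, as does Ziliotto's nonconvex example \cite{Zil}.

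\subsection{Outline of the proof}

Take $\nu=d$ for this outline. During a microscopic time $\eps^{-1/3}$ we may freeze the slow variables $(t,x)$. We must then find the long-time cost of the frozen problem, uniformly in the frozen point. The difficulty is that a trajectory of one frozen system cannot be traced by a nearby system. The two separate at a linear rate and soon see independent environments.

For the upper bound we concatenate long blocks, each of which is cheap except with exponentially small probability. The blocks advance in a fixed direction, so few of them start in a bad place, even if the dynamics is perturbed. To achieve zero velocity, each block also repeats a cheap loop many times at a favourable spot.

The lower bound is the main step. A path might find an exceptionally cheap stretch and use it over and over, by closing it into a loop that is available only to the perturbed system. To exclude this, suppose that a family of cheap paths, each in its own environment, has zero mean displacement. If the reversible velocities span at least a plane, small random translations make these paths almost disjoint. Their environments then occur together with positive probability, and this produces an exact loop which is too cheap. By convex separation, \emph{all cheap paths therefore advance in a common direction}, although the dynamics is not oriented. This orientation gives both concentration and a loop-erasing argument. If the reversible velocities span a line, there is no room to separate the paths, and homogenization can fail.

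Finally, we do not know that $\tH$ has the modulus of continuity required by the usual comparison theorem. We use instead a pointwise Lipschitz selection property of $\tL$, which comes out of the block construction.

\subsection{Assumptions and main results}

We write $z=(t,x)$, and fix $M\ge1$ and a continuous nondecreasing function $m$ with $m(0)=0$.

\begin{assumption}\label{A1}
The map $f$ is continuous, bounded by $M$, and $M$-Lipschitz in $x$. The function $\psi$ is bounded and uniformly continuous.
\end{assumption}

\begin{assumption}\label{A2}
We have $|L|\le M$ and
\[
|L(z,y,u,\omega)-L(z',y',u',\omega)|\le m\big(|z-z'|+|y-y'|+\dist(u,u')\big).
\]
\end{assumption}

For $Y\subset\R^\nu$, let $\cF(Y)$ be generated by the variables $L(z,y,u,\cdot)$ with $y\in Y$.

\begin{assumption}\label{A3}
The law of $L$ is invariant under translations in $y$. There is $\ell>0$ such that $\cF(Y)$ and $\cF(Y')$ are independent whenever $\dist(Y,Y')\ge\ell$.
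\end{assumption}

\begin{assumption}\label{A4}
For every $x$, $\pi F(x)\ne\{0\}$.
\end{assumption}

The \emph{reversible dimension} of a compact convex set $\cK$ is
\[
r(\cK)=\dim\operatorname{span}\big(\cK\cap(-\cK)\big).
\]
In particular $r(\cK)=0$ if $0\notin\cK$. A convex set counts as one of its own faces.

\begin{assumption}\label{A5}
At every $x$, at least one of the following holds.
\begin{enumerate}
\item[(a)] No face $G$ of $F(x)$ has $r(\pi G)=1$. For $\nu=d$ this just means $r(F(x))\ne1$.
\item[(b)] For all $x'$ near $x$, the set $\pi F(x')$ is a segment or a point.
\item[(c)] We can write $L(t,x,y,u,\omega)=\Lambda(t,x,u,W(t,x,y,\omega))$, where $W$ is real valued and $\Lambda$ is deterministic and nondecreasing in its last argument.
\end{enumerate}
\end{assumption}

A \emph{$z$-path} of duration $n>0$ consists of a measurable control $u\colon[0,n]\to U$ and a curve $y$ in $\R^\nu$ with $\dot y(s)=\pi f(x,u(s))$. Its \emph{displacement} and \emph{cost} are
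\[
\Delta=\int_0^nf(x,u(s))\,ds\in\R^d,\qquad \cC=\int_0^nL(z,y(s),u(s),\omega)\,ds .
\]
We call $\Delta/n$ and $\cC/n$ its mean velocity and mean cost. The possible mean velocities are exactly the points of $F(x)$. Let $A_n(z,y,v)$ be the infimum of $\cC$ over $z$-paths of duration $n$ that start at $y$ and have mean velocity $v$. By concatenation and stationarity, $\E A_n(z,0,v)$ is subadditive in $n$, so we may define
\begin{equation}\label{Linf}
L_\infty(z,v)=\lim_{n\to\infty}\frac{\E A_n(z,0,v)}{n}=\inf_{n>0}\frac{\E A_n(z,0,v)}{n},\qquad v\in F(x).
\end{equation}

\begin{theorem}\label{T1}
Under Assumptions \ref{A1}--\ref{A5}, almost surely $V_\eps\to\tV$ uniformly on compact subsets of $[0,T]\times\R^d$. The effective Lagrangian $\tL(z,\cdot)$ in \eqref{limit} is the lower semicontinuous envelope of $L_\infty(z,\cdot)$ on $F(x)$. It is convex, and it equals $L_\infty(z,v)$ whenever $\pi v\neq0$.
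\end{theorem}

\begin{theorem}\label{T2}
Under Assumptions \ref{A1}--\ref{A5}, the Hamiltonian $\tH$ is continuous, and the limit $\tV$ of the solutions of \eqref{HJ} is the unique bounded continuous viscosity solution of
\begin{equation}\label{HJeff}
-\partial_t\tV+\tH(t,x,D_x\tV)=0\ \text{ in }(0,T)\times\R^d,\qquad\tV(T,\cdot)=\psi .
\end{equation}
\end{theorem}

Assumptions \ref{A4} and \ref{A5} hold, whatever the Lagrangian, for
\begin{equation}\label{affine}
f(x,u)=f_0(x)+\sigma(x)u
\end{equation}
with $u$ in a Euclidean ball, as soon as $\pi\sigma(x)$ has constant positive rank. Indeed, rank one gives (b). In higher rank (a) holds, because the proper faces of an ellipsoid are points, and its reversible dimension is either zero or its dimension. No bracket condition and no restriction on the drift is involved. The assumptions also hold whenever $0\notin\pi F(x)$ for all $x$, as for the Dubins car. Condition (c) covers every Lagrangian $L_0(t,x,u)+W(t,x,y,\omega)$, whatever the dynamics. For Theorem \ref{T1} it suffices that $f$ be locally Lipschitz with linear growth, since one can compose the slow variable with the projection on a large ball.

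A time change gives the classical case of unbounded controls with quadratic cost.

\begin{corollary}\label{C1}
Let $f$ be given by \eqref{affine}, with $f_0$ and $\sigma$ bounded and Lipschitz and with unconstrained square integrable controls. Let $L=\frac12|u|^2+W(y,\omega)$, where $W$ satisfies Assumptions \ref{A2} and \ref{A3}, and let $\psi$ be bounded and uniformly continuous. If $\pi f_0$ and $\pi\sigma$ have no common zero, then almost surely $V_\eps$ converges uniformly on compact sets to a deterministic function.
\end{corollary}

The last theorem shows that we can remove neither Assumption \ref{A4} nor Assumption \ref{A5}, and that ergodicity cannot replace the finite range of dependence.

\begin{theorem}\label{T3}
Let $\nu=d$.
\begin{enumerate}
\item[(i)] If $F(x_0)=\{0\}$ and $L=W(y,\omega)$ is stationary with $W(0,\cdot)$ not almost surely constant, then $V_\eps(0,x_0)$ has no deterministic limit.
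\item[(ii)] Let $d\ge2$ and let $\cK$ be any convex polytope with $r(\cK)=1$. There are data satisfying Assumptions \ref{A1}--\ref{A4}, with each $F(x)$ either equal to $\cK$ or a neighbourhood of the origin, such that almost surely no sequence $V_{\eps_k}$ with $\eps_k\to0$ converges uniformly on compact sets.
\item[(iii)] Let $f(x,u)=(u_1,u_2,x_1u_2)$ with $|u|\le1$ be the Heisenberg system, and let $T=1$. There are a bounded Lipschitz $\psi$ and a stationary ergodic $1$-Lipschitz field $0\le W\le1$ such that, for $L=(2-W(y,\omega))|u|$, almost surely
\[
\liminf_{\eps\to0}V_\eps(0,0)<\limsup_{\eps\to0}V_\eps(0,0).
\]
\end{enumerate}
\end{theorem}

Thus, for $\nu=d$ and a nonconstant potential $L=W(y,\omega)$, under Assumptions \ref{A1}--\ref{A3}, homogenization holds \emph{if and only if} no point is an equilibrium for all the controls. For general Lagrangians, we do not claim that every system violating Assumption \ref{A5} fails to homogenize.

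\section{Proof of the main results}

Except in Subsections \ref{Squad} and \ref{Sfail}, Assumptions \ref{A1}--\ref{A5} are in force. We normalize $\ell=1$, which only affects constants. We take $\Omega$ to be the support of the law of $L$ for the topology of locally uniform convergence. This is a compact metrizable space, invariant under the shifts $\varphi_y$, and \emph{each of its nonempty open subsets has positive probability}. Translating a path by $y$ changes its mean cost by at most $m(|y|)$. We will therefore often replace a bounded set of starting points by a finite net.

\subsection{Frozen paths and the effective Lagrangian}

A $z$-path is a \emph{loop} if $\pi\Delta=0$. We start from an explicit definition of $\tL$, and check in Lemma \ref{cont} that it agrees with Theorem \ref{T1}. Let $v\in F(x)$. If $\pi v\ne0$, put $\tL(z,v)=L_\infty(z,v)$. If $\pi v=0$, put
\begin{equation}\label{loopdef}
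\tL(z,v)=\inf\Big\{\sum_ia_ic_i\ :\ \sum_ia_iv_i=v\Big\}.
\end{equation}
Here the infimum is over finite convex combinations, and $v_i$, $c_i$ are the mean velocity and mean cost of a loop at $z$ in some environment $\omega_i\in\Omega$. Clearly $-M\le\tL\le L_\infty\le M$. We set $\tL(z,v)=+\infty$ for $v\notin F(x)$.

A set $B\subset\Omega$ is \emph{$R$-local} if it depends only on the restriction of $L$ to $\{|y|\le R\}$. The cube $k+[0,1)^\nu$, $k\in\Z^\nu$, is \emph{$B$-bad} if $\varphi_k\omega\in B$, and \emph{$B$-good} otherwise. A sequence indexed by $S\in\mathbb N$ is \emph{negligible} if it is $O(S^{-j})$ for every $j$. A family $(B_S)_{S\in\mathbb N}$ of closed sets is \emph{rare} if $B_S$ is $O(S)$-local and $P(B_S)$ is negligible.

\begin{lemma}\label{block}
Fix $z$, $v\in F(x)$ and $\eta>0$.
\begin{enumerate}
\item[(i)] If $\pi v\ne0$, there is a rare family such that $A_S(z,y,v)<S(\tL(z,v)+\eta)$ for every $y$ in a $B_S$-good cube.
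\item[(ii)] Let $\pi v=0$, $w\in F(x)$ and $\pi w\ne0$. There are a rare family and a constant $C$ such that, for every $y$ in a $B_S$-good cube and every $\tau\ge0$, some $z$-path from $y$ has duration $S+\tau$, displacement $Sw+\tau v$, and cost at most $\tau(\tL(z,v)+\eta)+CS$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $B_S=\{\max_{y\in[0,1]^\nu}A_S(z,y,v)\ge S(\tL(z,v)+\eta)\}$. Choose $n$ such that $\E A_n(z,0,v)\le n(\tL(z,v)+\eta/4)$. Then
\[
A_S(z,y,v)\le\sum_{0\le j<\lfloor S/n\rfloor}A_n(z,y+jn\pi v,v)+Mn .
\]
The summands are bounded and identically distributed. Since $\pi v\neq0$, they split into a fixed number of arithmetic progressions of independent variables. Hoeffding's inequality and a finite net in $[0,1]^\nu$ show that $P(B_S)$ decays exponentially.

(ii) Choose loops and weights in \eqref{loopdef} with $\sum a_ic_i\le\tL(z,v)+\eta/2$. Let $\gamma_i(y,\omega)$ be the mean cost of the $i$th loop when started at $y$. The set $\{\gamma_i(0,\cdot)<c_i+\eta/4\}$ is open and nonempty, so it has positive probability. Let $B_S$ be the event that, for some $i$ and some $y\in[0,1]^\nu$,
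\[
\gamma_i(y+j\pi w)\ge c_i+\eta/2\qquad\text{for all }j=0,\dots,S .
\]
By independence along an arithmetic progression and a finite net, $P(B_S)$ decays exponentially.

From a good cube, make $S$ steps of unit duration and displacement $w$. For each $i$, pause at one of the points $y+j\pi w$ where $\gamma_i<c_i+\eta/2$, and repeat the $i$th loop for a time $a_i\tau$. Replace the last, incomplete turn by any path of the same duration with mean velocity $v_i$. The resulting path has the required properties.
\end{proof}

\begin{lemma}\label{convex}
The function $\tL(z,\cdot)$ is convex.
\end{lemma}

\begin{proof}
Concatenation shows that $L_\infty(z,\cdot)$ is convex. As $\tL\le L_\infty$, this gives the convexity inequality for $v,w\in F(x)$ with $\pi v\neq0$ and $\pi w\ne0$. If $\pi v=\pi w=0$, it follows from \eqref{loopdef}. Suppose $\pi v=0\ne\pi w$ and $0<\theta<1$. Lemma \ref{block}(ii) with $\tau=(1-\theta)n$ gives, for $\theta n>S$,
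\[
\E A_n(z,0,(1-\theta)v+\theta w)\le\tau(\tL(z,v)+\eta)+CS+2MnP(B_S)+\E A_{\theta n-S}(z,0,w).
\]
Divide by $n$, and let $n\to\infty$, $S\to\infty$ and $\eta\to0$ in this order.
\end{proof}

\subsection{Technical lemmas}\label{Stech}

The five lemmas of this subsection are proved in Section \ref{Sproofs}. The first provides the event $\Omega_0$ on which homogenization takes place. This event depends only on $L$.

\begin{lemma}\label{animal}
There are a constant $C_\nu$ and an event $\Omega_0$ of probability one with the following property. Let $\omega\in\Omega_0$, let $B$ be closed and $R$-local with $R\in\mathbb N$, and let $\theta>P(B)$. Then for all large $n$, every curve of length at most $n$ in $\{|y|\le n^{10}\}$ meets at most $C_\nu R^\nu\theta^{1/\nu}n$ cubes that are $B$-bad.

In particular, for a rare family and every sufficiently large $S$, the number of $B_S$-bad cubes met is at most $n/S^2$ for all large $n$.
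\end{lemma}

The next two lemmas allow us to restrict the controls to a face.

\begin{lemma}\label{face}
Let $g$ be a continuous map from a compact set $U'\subset U$ to a Euclidean space. Let $G$ be the smallest face of $\co g(U')$ containing a given point $v$, and let $U''=g^{-1}(G)$. Then $U''$ is compact, $G=\co g(U'')$, and $v$ is in the relative interior of $G$. For every $\eta>0$ there is a vector $q$ such that
\[
\dist(u,U'')\le\eta+q\cdot(g(u)-v)\qquad\text{for all }u\in U'.
\]
\end{lemma}

\begin{lemma}\label{compare}
Fix $z_0$, a nonempty compact set $U'\subset U$, $p\in\R^d$ and $S,\eta>0$. There are $\delta,C>0$ with the following property. If $|z-z_0|\le\delta$, every $z$-path of duration $S$ can be replaced by a $z_0$-path with controls in $U'$, and with the same duration and starting point, so that in every environment $\cC+p\cdot\Delta$ changes by at most
\[
\eta S+C\int_0^S\dist(u(s),U')\,ds .
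\]
\end{lemma}

For the last two lemmas, fix $z_0=(t_0,x_0)$ and $v\in F(x_0)$. Put $g=f(x_0,\cdot)$, let $G$ be the smallest face of $F(x_0)$ containing $v$, and let $U_G=g^{-1}(G)$. A \emph{$G$-path} is a $z_0$-path with controls in $U_G$. Since $v$ is in the relative interior of $G$, Lemma \ref{convex} gives $p\in\R^d$ such that
\begin{equation}\label{subgrad}
\tL(z_0,w)+p\cdot w\ \ge\ \lambda:=\tL(z_0,v)+p\cdot v\qquad\text{for all }w\in G .
\end{equation}
For any $z$-path of duration $n$, define its \emph{reduced cost} and its \emph{defect} by
\[
\cR=\cC+p\cdot\Delta-\lambda n,\qquad\cD=\int_0^n\dist(u(s),U_G)\,ds .
\]
Along a $G$-path, $\cR$ is the integral of $h(y,u,\omega)=L(z_0,y,u,\omega)+p\cdot g(u)-\lambda$. By \eqref{loopdef} and \eqref{subgrad},
\begin{equation}\label{loops}
\cR\ge0\quad\text{for every $G$-path that is a loop, in every environment }\omega\in\Omega .
\end{equation}

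\begin{lemma}[Orientation of cheap paths]\label{orient}
For every $\eta>0$ there are $C,\rho,\delta>0$ and a unit vector $e\in\R^\nu$ such that the following holds in every environment.
\begin{enumerate}
\item[(i)] Every $G$-path of duration $n$ satisfies $\cR\ge-\eta n-C(1+|e\cdot\pi\Delta|)$.
\item[(ii)] If $|z-z_0|\le\delta$, every $z$-path of duration $n$ with $|\pi\Delta|\le\rho$ satisfies $\cR+C\cD\ge-\eta n-C$.
\end{enumerate}
\end{lemma}

Let $I_n(y)$ be the infimum of $\cR$ over $G$-paths of duration $n$ starting at $y$.

\begin{lemma}[Lower tail]\label{tail}
For every $\eta>0$, the sets $B_S=\{\min_{y\in[0,1]^\nu}I_S(y)\le-\eta S\}$ form a rare family.
\end{lemma}

\subsection{Stability of the frozen problem}

We now bound the cost of long paths, uniformly under perturbations of the frozen point.

\begin{prop}\label{upper}
For every $z_0$, $v\in F(x_0)$ and $\eta>0$ there is $K$ with the following property. For $\omega\in\Omega_0$ and all large $n$, whenever $|z-z_0|\le1/K$ and $|y|\le n^4$, there is a $z$-path of duration $n$ from $y$ with
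\[
\cC\le n(\tL(z_0,v)+\eta),\qquad|\Delta-nv|\le K\big(n|x-x_0|+\sqrt n\big).
\]
\end{prop}

\begin{proof}
We may assume $\eta\le1$. If $\pi v\ne0$, put $w=v$ and $C=0$. Otherwise use Assumption \ref{A4} to choose $w\in F(x_0)$ with $\pi w\ne0$. Let $(B_S)$, and $C$ in the second case, be given by Lemma \ref{block} at $z_0$. Choose $0<\rho\le1/(2M)$ with $m(3M\rho)\le\eta$. Choose $S$ so large that the last assertion of Lemma \ref{animal} applies, $S|\pi w|>1+\sqrt\nu$, and $MS+1\le\eta S^2$. Put $\theta=|x-x_0|+n^{-1/2}$, and take $K$ and $n$ so large that
\[
1/K\le\rho,\qquad(C+M)S\theta\le\eta\rho .
\]
Set $\tau=0$ if $\pi v\ne0$, and $\tau=\rho/\theta$ otherwise. Then $S+\tau\le2\rho/\theta\le\sqrt n$.

We build $J=\lfloor n/(S+\tau)\rfloor$ successive blocks of duration $S+\tau$, and use any control for the remaining time. If a block starts in a good cube, we use the control of the $z_0$-path given by Lemma \ref{block}. Otherwise we use the control of any $z_0$-path with displacement $Sw+\tau v$. In both cases we run this control in the system frozen at $z$. Within a block, the $z$-path stays within $M\theta(S+\tau)\le2M\rho\le1$ of the $z_0$-path, so their running costs differ by at most $\eta$. A block that starts in a good cube therefore costs at most $(S+\tau)(\tL(z_0,v)+3\eta)$.

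Each block advances by more than $\sqrt\nu$ in the direction of $\pi w$, so the blocks start in distinct cubes. The polygon through their starting points has length at most $(MS+1)J$, and $J\ge\sqrt n-1$. By Lemma \ref{animal}, at most $\eta J$ blocks start in bad cubes once $n$ is large, uniformly in $z$ and $y$. Hence $\cC\le n(\tL(z_0,v)+(4+2M)\eta)$ for large $n$. Finally,
\[
|\Delta-nv|\le Mn|x-x_0|+JS|w-v|+2M\sqrt n ,
\]
and $JS\le nS\theta/\rho$ when $w\ne v$. It remains to rename $\eta$ and to enlarge $K$.
\end{proof}

\begin{prop}\label{lower}
Let $\omega\in\Omega_0$, $z_k\to z_0$ and $n_k\to\infty$. Consider $z_k$-paths of duration $n_k$ that start in $\{|y|\le n_k^4\}$ and whose mean velocities converge to $v$. Then their costs satisfy
\[
\liminf_{k\to\infty}\cC_k/n_k\ge\tL(z_0,v).
\]
\end{prop}

\begin{proof}
We have $v\in F(x_0)$, and we use the notation of Subsection \ref{Stech}. Fix $\eta>0$. Let $C_0,\rho,\delta$ be the constants of Lemma \ref{orient}, and let $M'$ bound the integrand of $\cR$ in absolute value. Divide each unit cube into $N$ closed cells of diameter at most $\rho$. Let $(B_S)$ be as in Lemma \ref{tail}. Choose $S$ so large that the last assertion of Lemma \ref{animal} applies and $(C_0+M')NM\le\eta S^2$. By Lemma \ref{compare}, after decreasing $\delta$, there is $C_1\ge C_0$ such that
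\begin{equation}\label{goodblock}
\cR+C_1\cD\ge-2\eta S
\end{equation}
for every $z$-path of duration $S$ that starts in a good cube, provided $|z-z_0|\le\delta$.

Take $k$ large and write $n=n_k$. We cut the $k$th path recursively, starting at $s=0$ and stopping as soon as $s>n-S$. If $y(s)$ is in a good cube, we advance to $s+S$ and use \eqref{goodblock}. If it is in a bad cube, we choose a cell of that cube containing $y(s)$. We let $s'$ be the last time at which the path is in this cell, and advance to $\min(s'+1,n)$. By Lemma \ref{orient}(ii), such a piece has
\[
\cR+C_1\cD\ge-\eta(s'-s)-C_0-M' .
\]
Each cell is used at most once, and the path meets at most $Mn/S^2$ bad cubes. Summing over the pieces gives
\[
\cR_k+C_1\cD_k\ge-3\eta n_k-M'S .
\]
The time averages of $g(u(s))$ converge to $v$, so Lemma \ref{face} implies $\cD_k/n_k\to0$. Thus $\liminf\cR_k/n_k\ge-3\eta$. Since $\eta$ is arbitrary and $\lambda=\tL(z_0,v)+p\cdot v$, the claim follows.
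\end{proof}

\subsection{Continuity properties of the effective Lagrangian}

\begin{lemma}\label{cont}
\begin{enumerate}
\item[(i)] The function $\tL$ is lower semicontinuous in $(z,v)$, and $\tL(z,\cdot)$ is the lower semicontinuous envelope of $L_\infty(z,\cdot)$ on $F(x)$.
\item[(ii)] For every $z_0$, $v\in F(x_0)$ and $\eta>0$ there is $K$ such that, whenever $|z-z_0|\le1/K$, some $v'\in F(x)$ satisfies
\[
|v'-v|\le K|x-x_0|,\qquad\tL(z,v')\le\tL(z_0,v)+\eta .
\]
\item[(iii)] The function $\tH$ is continuous. For $\omega\in\Omega_0$, the infimum of $(\cC+p\cdot\Delta)/n$ over $z$-paths of duration $n$ from $y$ converges to $-\tH(z,p)$ as $n\to\infty$. The convergence is uniform for $|y|\le n^4$ and $(z,p)$ in a compact set.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\omega\in\Omega_0$.

(i) Let $(z_k,v_k)\to(z_0,v)$ with $v_k\in F(x_k)$. Proposition \ref{upper} at $z_k$ gives a $z_k$-path from the origin with duration at least $k$, mean cost at most $\tL(z_k,v_k)+1/k$, and mean velocity within $1/k$ of $v_k$. Proposition \ref{lower} then gives $\liminf\tL(z_k,v_k)\ge\tL(z_0,v)$.

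We know that $\tL\le L_\infty$, with equality where $\pi v\ne0$. If $\pi v=0$, choose $w\in F(x)$ with $\pi w\ne0$. By convexity, $\limsup_{\theta\downarrow0}L_\infty(z,(1-\theta)v+\theta w)\le\tL(z,v)$. This identifies the envelope.

(ii) Keep $z$ fixed and let $n\to\infty$ in Proposition \ref{upper}. Along a subsequence the mean velocities converge to some $v'$, and Proposition \ref{lower} applies at $z$.

(iii) By \eqref{Heff}, upper semicontinuity of $\tH$ follows from (i), and lower semicontinuity from (ii). It is therefore enough to prove convergence along sequences $(z_k,p_k)\to(z_0,p)$, $n_k\to\infty$, $|y_k|\le n_k^4$. By Proposition \ref{upper}, the upper limit is at most $\tL(z_0,v)+p\cdot v$ for each $v\in F(x_0)$. For the lower limit, take almost minimizing paths, pass to a subsequence along which their mean velocities converge, and apply Proposition \ref{lower}.
\end{proof}

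\subsection{Convergence of the value functions}

Lemma \ref{cont}(ii) replaces the usual structure condition for comparison.

\begin{lemma}\label{subsol}
Let $V$ be bounded and upper semicontinuous on $[0,T]\times\R^d$. If $V$ is a viscosity subsolution of the equation in \eqref{HJeff} and $V(T,\cdot)\le\psi$, then $V\le\tV$ on $(0,T]\times\R^d$.
\end{lemma}

\begin{proof}
Let $0<t_0<T$, let $\xi$ solve $\dot\xi\in F(\xi)$ on $[t_0,T]$, and fix $0<\eta<T-t_0$. For an integer $K\ge M$, let $Z_K$ be the set of $s\in[t_0,T-\eta]$ such that Lemma \ref{cont}(ii) holds at $(s,\xi(s),\dot\xi(s))$ with the constants $\eta$ and $K$. These sets increase to a set of full measure. Hence their outer measures are $T-\eta-t_0-o_K$, where $o_K\to0$.

For $\alpha>0$ and $s\in[t_0,T-\eta]$, put
\[
\Theta(s)=\max_{(t,x)}\big\{V(t,x)-\alpha e^{-2Ks}|x-\xi(s)|^2-\alpha(t-s)^2\big\}.
\]
This function is Lipschitz. For large $\alpha$, every maximizer has $0<t<T$ and lies within $1/K$ of $(s,\xi(s))$. Let $\Theta$ and $\xi$ be differentiable at $s$, with $\dot\xi(s)\in F(\xi(s))$. Take a maximizer, and put $p=2\alpha e^{-2Ks}(x-\xi(s))$ and $p_0=2\alpha(t-s)$. Then
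\[
\Theta'(s)=K|p|\,|x-\xi(s)|+p\cdot\dot\xi(s)+p_0,\qquad p_0\ge\tH(t,x,p).
\]
It follows that $\Theta'(s)\ge-\tL(t,x,v')$ for every $v'\in F(x)$ with $|v'-\dot\xi(s)|\le K|x-\xi(s)|$. Such a $v'$ always exists because $f$ is $M$-Lipschitz, so $\Theta'\ge-M$ almost everywhere. If $s\in Z_K$, we get $\Theta'(s)\ge-\tL(s,\xi(s),\dot\xi(s))-\eta$. The measurable set where this last inequality fails thus has measure at most $o_K$. Integration gives
\[
V(t_0,\xi(t_0))\le\Theta(t_0)\le\Theta(T-\eta)+\int_{t_0}^{T-\eta}\tL(s,\xi,\dot\xi)\,ds+\eta T+2Mo_K .
\]
As $\alpha\to\infty$, $\Theta(T-\eta)$ tends to $V(T-\eta,\xi(T-\eta))$. Now let $K\to\infty$, let $\eta\to0$, and minimize over $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
The assertions about $\tL$ have been proved. Fix $\omega\in\Omega_0$. Since $L$ is defined for all times, the time interval can be enlarged to the left, and it suffices to work in $(0,T]\times\R^d$. Let $V^*(t,x)$ and $V_*(t,x)$ be the upper and lower limits of $V_\eps(t',x')$ as $(\eps,t',x')\to(0,t,x)$. Both equal $\psi$ at time $T$, because $f$ and $L$ are bounded. We show that $V^*\le\tV\le V_*$. This implies locally uniform convergence and the continuity of $\tV$.

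\medskip\noindent\textbf{Step 1: freezing.} Put $n=\eps^{-1/3}$. Compare a trajectory from $z=(t,x)$ on $[t,t+\eps n]$ with the $z$-path from $\pi x/\eps$ driven by $u(t+\eps\,\cdot)$. Their velocities differ by at most $M^2\eps n$, so their microscopic positions differ by at most $M^2\eps n^2\to0$. Moreover $|\pi x/\eps|\le n^4$ for bounded $x$ and small $\eps$. Lemma \ref{cont}(iii) therefore gives
\begin{equation}\label{window}
\inf_u\left\{\int_t^{t+\eps n}L\Big(s,x(s),\frac{\pi x(s)}\eps,u(s)\Big)ds+p\cdot\big(x(t+\eps n)-x\big)\right\}=\eps n\big(-\tH(t,x,p)+o(1)\big),
\end{equation}
uniformly for $(t,x,p)$ in compact sets.

\medskip\noindent\textbf{Step 2: the upper bound.} Let $\phi$ be smooth, and let $V^*-\phi$ have a strict local maximum at $z$, with $0<t<T$. Along a sequence $\eps\to0$, the maximum of $V_\eps-\phi$ over a fixed neighbourhood of $z$ is attained at points $z_\eps=(t_\eps,x_\eps)\to z$. By dynamic programming, every trajectory from $z_\eps$ satisfies
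\[
0\le\int_{t_\eps}^{t_\eps+\eps n}L\,ds+\phi\big(t_\eps+\eps n,x(t_\eps+\eps n)\big)-\phi(z_\eps).
\]
Expand $\phi$, divide by $\eps n$, and use \eqref{window}. We obtain $0\le\partial_t\phi(z)-\tH(z,D_x\phi(z))$. Thus $V^*$ is a subsolution, and $V^*\le\tV$ by Lemma \ref{subsol}.

\medskip\noindent\textbf{Step 3: the lower bound.} Take almost optimal trajectories along a sequence that realizes $V_*(t,x)$. After extraction, they converge uniformly to a Lipschitz curve $\xi$ with $\xi(t)=x$, and their running costs converge weakly-$*$ in $L^\infty$ to a function $c$. Summing \eqref{window} over consecutive time intervals gives
\[
\int_a^b\big(c+p\cdot\dot\xi+\tH(s,\xi,p)\big)\,ds\ge0\qquad\text{for }t<a<b<T,\ p\in\R^d .
\]
Hence, for almost every $s$,
\[
c(s)\ge\sup_{p\in\mathbb Q^d}\big\{-p\cdot\dot\xi(s)-\tH(s,\xi(s),p)\big\}=\tL(s,\xi(s),\dot\xi(s)).
\]
The equality holds because $\tL$ is convex and lower semicontinuous in the velocity. In particular $\dot\xi\in F(\xi)$, and $V_*(t,x)=\int_t^Tc\,ds+\psi(\xi(T))\ge\tV(t,x)$.
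\end{proof}

\subsection{Homogenization of the Hamilton--Jacobi equation}

We use the following weak decrease theorem \cite[Chapter 4, Section 6]{CLSW}. Let $\Phi$ be a bounded multifunction with closed graph and nonempty convex values, and let $\chi$ be continuous on an open set $O$. Suppose that $\min_{w\in\Phi(X)}\zeta\cdot w\le0$ for every $X\in O$ and every proximal subgradient $\zeta$ of $\chi$ at $X$. Then from each point of $O$ there is a solution of $\dot X\in\Phi(X)$ along which $\chi$ does not exceed its initial value until the solution leaves $O$.

\begin{proof}[Proof of Theorem \ref{T2}]
We have shown that $\tH$ is continuous and that $\tV=V^*$ is a subsolution. Since \eqref{window} is an equality, Step 2 with minima and almost optimal trajectories shows that $\tV$ is also a supersolution.

Let $V$ be any bounded continuous solution. Lemma \ref{subsol} gives $V\le\tV$ for $t>0$. For the converse, take $\chi(t,x,a)=V(t,x)+a$ on $O=(0,T)\times\R^{d+1}$, and
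\[
\Phi(t,x,a)=\{(1,v,c):\tL(t,x,v)\le c\le M\}.
\]
Lemmas \ref{convex} and \ref{cont}(i) give the hypotheses on $\Phi$. The condition on subgradients is the supersolution inequality. From each $(t,x)$ with $0<t<T$ we thus obtain a curve with $\int_t^T\tL(s,\xi,\dot\xi)\,ds+\psi(\xi(T))\le V(t,x)$. So $V=\tV$ for $t>0$, and also for $t=0$ by continuity.
\end{proof}

\subsection{Quadratic costs}\label{Squad}

\begin{proof}[Proof of Corollary \ref{C1}]
We may assume $W\ge0$. There is $T'$, independent of $\eps,t,x,\omega$, such that every control which does at least as well as $u=0$ has $\int_t^T(1+|u|^2)\le T'$. Consider the problem on $[0,T']$ with state $(x,\tau)$, compact control set
\[
\{(a,b,c):0\le a\le1,\ a^2+|b|^2=a,\ 0\le c\le1\},
\]
and dynamics and running cost
\[
\dot x=c\,(af_0(x)+\sigma(x)b),\qquad\dot\tau=ca,\qquad c\,\Big(\frac{1-a}2+aW\Big(\frac{\pi x}\eps\Big)\Big).
\]
Its terminal cost is $\psi(x)+j\min(|\tau-T|,1)$, where $j\in\mathbb N$. Let $V^j_\eps(t,x)$ be its value from the initial state $(x,t)$. Assumption \ref{A4} holds because $\pi f_0$ and $\pi\sigma$ have no common zero, and Assumption \ref{A5}(c) holds. By Theorem \ref{T1}, each $V^j_\eps$ converges almost surely, uniformly on compact sets, to a deterministic function. It remains to show that $V^j_\eps\to V_\eps$ as $j\to\infty$, uniformly in all the other variables.

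Given a control with $\int_t^T(1+|u|^2)\le T'$, use $\int(1+|u|^2)$ as the new time. Take $(a,b)=(1,u)/(1+|u|^2)$ and $c=1$ until $\tau=T$, and then $c=0$. The cost is unchanged, so $V^j_\eps\le V_\eps$.

Conversely, for large $j$ an almost optimal control for $V_\eps^j$ has $|\tau(T')-T|\le C/j$. Where $ca=0$, the velocity vanishes and the running cost is nonnegative. Discard these times and use $\tau$ as the time. We obtain a control $u=b/a$ on $[t,\tau(T')]$ with $\int|u|^2\le T'$, the same endpoint, and no greater running cost. Stop it at $T$, or extend it by zero. The endpoint moves by $O(j^{-1/2})$ and the running cost increases by at most $O(1/j)$. The uniform continuity of $\psi$ finishes the proof.
\end{proof}

\subsection{Failure of homogenization}\label{Sfail}

\begin{proof}[Proof of Theorem \ref{T3}(i)]
We have $V_\eps(0,x_0)=TW(x_0/\eps)+\psi(x_0)$. Its law is nondegenerate and does not depend on $\eps$.
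\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}(ii)]
Choose coordinates in which $\cK\cap(-\cK)=[-\beta,\beta]e_1$, and write $v=(v_1,v^\perp)$. The cone generated by $\cK$ is closed, and its largest linear subspace is $\R e_1$. Its projection on $e_1^\perp$ is thus a closed pointed cone. Hence there is a nonzero $\zeta\perp e_1$ with $|v^\perp|\le\zeta\cdot v$ on $\cK$. Let $a$ be a bounded Lipschitz function that vanishes on $[0,\infty)$ and is positive elsewhere. Set
\[
U=\cK\times\{|w|\le1\},\qquad f(x,(v,w))=v+a(\zeta\cdot x)w .
\]
Take a Poisson process of intensity $\theta$, and keep the points $Y_i$ that have no other point within distance $2$. Let $\phi$ be smooth and supported in the open unit ball, with $0\le\phi\le\phi(0)=1$. With independent symmetric signs, put
\[
b(y)=\sum_i\pm\phi(y-Y_i),\qquad L=-b(y)v_1,\qquad\psi=0,\qquad T=1 .
\]
Assumptions \ref{A1}--\ref{A4} hold. The constants $C$ and $c$ below do not depend on $\theta$.

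A trajectory from the origin stays in $\{\zeta\cdot x\ge0\}$, so its microscopic path has $\dot y=v\in\cK$. Between its first and last visits to the unit ball around $Y_i$ we have $\int|\dot y^\perp|\le\int\zeta\cdot\dot y\le2|\zeta|$. Write $\phi=\partial_1\Phi$ with $\Phi$ and $D\Phi$ bounded. The chain rule for $\Phi(y-Y_i)$ then gives $|\int\phi(y-Y_i)\dot y_1|\le C$. Apply Lemma \ref{animal} to $B=\{\max_{|y|\le d+1}|b(y)|\ge1\}$, which has probability at most $C\theta$. For small $\eps$, the path meets at most $C\theta^{1/d}/\eps$ of the balls. Therefore, almost surely,
\begin{equation}\label{origin}
\liminf_{\eps\to0}V_\eps(0,0)\ge-C\theta^{1/d}.
\end{equation}

Now fix $x$ with $\zeta\cdot x<0$, so that the state can move in every direction near $x$. Consider points at $3je_1$ with sign $+$ and at $3je_1+3e_2$ with sign $-$, for $1\le j\le N$. Follow the first row with $v=\beta e_1$, return along the second with $v=-\beta e_1$, and cross between the rows with $v=0$. As $N\to\infty$, the mean cost of this loop tends to $-2c$, where $c=\frac\beta6\int\phi(se_1)\,ds>0$. Fix a large $N$. With positive probability, the environment near the loop is so close to this configuration that the mean cost is at most $-c$. By the ergodic theorem, almost surely this happens at a point within distance $o(1/\eps)$ of $x/\eps$. Going there and repeating the loop gives
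\[
\limsup_{\eps\to0}V_\eps(0,x)\le-c .
\]
Choose $\theta$ with $C\theta^{1/d}<c$, and use a sequence of such points $x$ tending to the origin. By \eqref{origin}, any pointwise limit of a sequence $V_{\eps_k}(0,\cdot)$ is discontinuous at the origin. Since each $V_\eps$ is continuous, the convergence cannot be locally uniform.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}(iii)]
Trajectories from the origin stay in $[-1,1]^3$, and we take $\psi(x)=-2x_1$ there. The union of unit segments
\[
\Gamma_N=\bigcup_{j\in\Z}\ [j,j+1]\times\big((j/N^2,0)+N^{-1}\Z^2\big)
\]
is $N\Z^3$-periodic. Distinct segments on the same line are at distance at least $N-1$. Put $N_k=2^{k+4}$ for $k\ge1$, and let $\zeta_k$ be independent and uniform on $[0,N_k)^3$. For an increasing sequence $l_k\ge90N_k^9$, set
\[
\Gamma^k=l_k(\Gamma_{N_k}+\zeta_k),\qquad W(y)=\Big(1-\dist\Big(y,\bigcup_k\Gamma^k\Big)\Big)_+,\qquad\eps_k=(l_kN_k)^{-2}.
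\]
The field $W$ is stationary. For $k\geq2$, choose $l_k$ recursively so large that $\Gamma^k$ meets $\{|y|\le3/\eps_{k-1}\}$ with probability at most $2^{-k}$.

\medskip\noindent\textbf{The scales $\eps=1/l_k$.} Here $\eps\Gamma^k$ is a translate of $\Gamma_{N_k}$. The system can reach one of its segments in time $O(N_k^{-1/2})$, with no net change of $x_1$. To do so, adjust $x_2$, and then adjust $x_3$ by describing a small square in $(x_1,x_2)$. Follow segments with $u=(1,0)$, using at most two such transfers. This gives $V_{1/l_k}(0,0)\le-1+o(1)$.

\medskip\noindent\textbf{The scales $\eps=\eps_k$.} By the Borel--Cantelli lemma, for large $k$ only $\Gamma^1,\dots,\Gamma^k$ affect trajectories from the origin. Fix a trajectory. Let $Z_i$ be the set of values of $x_1$ at the times when $\dist(x/\eps,\Gamma^i)<1$, and let $Z=\bigcup_{i\le k}Z_i$. The total cost is
\[
\int_0^1\big((2-W)|u|-2u_1\big)\,ds\ \ge\ -\int_0^1 1_Z(x_1)\,\dot x_1\,ds\ \ge\ -|Z| .
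\]
To estimate $|Z_i|$, write $l=l_i$ and $N=N_i$. Cut the microscopic path into at most $3/(\eps lN)$ pieces of duration at most $lN/2$. Let $a$ be any value of $x_1$ on a piece. Since $\eps\le(lN)^{-2}$, the increments within that piece satisfy $|\Delta y_3-a\Delta y_2|\le1$.

Suppose the piece comes within distance $1$ of two segments of $\Gamma^i$. They lie on different lines, and their transversal offset $l(b_2,b_3)$ satisfies
\[
0\ne(b_2,b_3)\in N^{-2}\Z^2\cap[-N,N]^2,\qquad|b_3-ab_2|\le5/l .
\]
This forces $b_2\neq0$, and confines $a$ to a fixed set of measure at most $90N^8/l\le1/N$. Each of the other pieces comes near at most one segment, and contributes at most $2\eps l$ to $|Z_i|$. Hence $|Z_i|\le7/N_i$, and $V_{\eps_k}(0,0)\ge-1/2$.

Almost surely, then, $\liminf_kV_{1/l_k}(0,0)\le-1$ and $\limsup_kV_{\eps_k}(0,0)\ge-1/2$. The same holds for almost every ergodic component of the law of $W$, and we take one of these components.
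\end{proof}

\section{Proof of the technical lemmas}\label{Sproofs}

\subsection{Bad cubes along curves}

\begin{proof}[Proof of Lemma \ref{animal}]
Only Assumptions \ref{A2} and \ref{A3} are used. First fix an event $B\in\cF(\{|y|\le R\})$ and $\theta>P(B)$. We may assume $\theta\le1$, since a curve of length at most $n$ meets $O(n)$ cubes. Put $a=\theta^{-1/\nu}$ and let $n\ge a$ be an integer. The constants $C$ below depend only on $\nu$.

Mark a curve at multiples of $a$ in arc length, and round the marked points to $a\Z^\nu$. There are at most $Cn^{10\nu}C^{n/a}$ possible sequences. Each sequence determines a family of at most $Cna^{\nu-1}$ unit cubes that includes all the cubes met by the curve. Let $X$ be the number of bad cubes in one family. Split the family into $\kappa=(2R+1)^\nu$ residue classes modulo $2R+1$. Within a class, the cubes are bad independently. H\"older's inequality gives
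\[
\E e^{X/\kappa}\le\exp(C\theta na^{\nu-1})=\exp(Cn/a).
\]
For a large $C'=C'(\nu)$, the probability that $X\ge C'\kappa n/a$ for some family is therefore summable in $n$. The Borel--Cantelli lemma proves the claim almost surely for this pair $(B,\theta)$.

For each $R$, the restrictions of environments to $\{|y|\le R\}$ form a compact metrizable space. Fix a countable base of it. Let $\Omega_0$ be the event that the claim holds for all $R$, all finite unions of basic sets, and all admissible rational $\theta$. A closed $R$-local set of probability less than $\theta$ is contained in such a union of probability less than $\theta$. This proves the first assertion. For the second, take $\theta=S^{-j}$ with $j>\nu(\nu+2)$.
\end{proof}

\subsection{Restriction to a face}

\begin{proof}[Proof of Lemma \ref{face}]
The smallest face containing $v$ is closed and has $v$ in its relative interior \cite[Section 18]{Roc}. If a convex combination with positive weights lies in a face, then so do all the points combined. This gives the first assertions. It also shows that the compact convex set
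\[
\co\{(g(u)-v,\dist(u,U'')):u\in U'\}
\]
meets the axis $\{0\}\times\R$ exactly at the origin. Separate this set strictly from the point $(0,\eta)$. We get $(a,b)$ such that $a\cdot w+bc<b\eta$ for all its points $(w,c)$. The origin shows that $b>0$, and we take $q=-a/b$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{compare}]
Replace $u(s)$ by a measurably chosen nearest point of $U'$. The functions $f(x_0,\cdot)$ and $L$ are bounded and uniformly continuous, and $f$ is Lipschitz in $x$. So the changes in the curve, the displacement and the cost tend to zero uniformly as $|z-z_0|$ and $\int_0^S\dist(u,U')\,ds$ tend to zero. Choose $\delta$ such that $\cC+p\cdot\Delta$ changes by at most $\eta S$ when both quantities are at most $\delta$. If the integral exceeds $\delta$, the claim is trivial with $C=2(1+|p|)MS/\delta$.
\end{proof}

\subsection{Orientation of cheap paths}

\begin{proof}[Proof of Lemma \ref{orient}]
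\textbf{Step 1: reductions.} In all cases but one we will prove that, for every $\eta>0$, there are $S>0$ and $q\in\R^\nu$ such that
\begin{equation}\label{O}
\cR+q\cdot\pi\Delta\ge-\eta S
\end{equation}
for all $G$-paths of duration $S$ and all $\omega\in\Omega$. Cutting a path into blocks of duration $S$ then gives (i), with $e$ parallel to $q$. By Lemma \ref{compare}, \eqref{O} also implies $\cR+q\cdot\pi\Delta+C\cD\ge-2\eta S$ for $z$-paths of duration $S$ with $z$ near $z_0$. Summing over blocks gives (ii), with $\rho=1$ and $2\eta$ in place of $\eta$.

If $0\notin\pi G$, there is $q$ with $q\cdot\pi g\ge\sup|h|$ on $U_G$, and \eqref{O} holds. Assume from now on that $0\in\pi G$. Let $\cK_0$ be the smallest face of $\pi G$ containing the origin, and set
\[
E=\operatorname{span}\cK_0,\qquad U_0=\{u\in U_G:\pi g(u)\in\cK_0\}.
\]
By Lemma \ref{face}, $\cK_0=\co\pi g(U_0)$ contains a ball of $E$ centred at the origin, of some radius $\beta>0$. It also contains $\pi G\cap(-\pi G)$. Hence $\dim E=r(\pi G)$.

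It suffices to prove \eqref{O} for paths with controls in $U_0$. Indeed, Lemma \ref{compare} then gives
\[
\cR+q\cdot\pi\Delta+C\int_0^S\dist(u,U_0)\,ds\ge-2\eta S
\]
for all $G$-paths of duration $S$. Lemma \ref{face} gives $q'$ with $C\dist(u,U_0)\le\eta+q'\cdot\pi g(u)$ on $U_G$. So \eqref{O} holds with $q+q'$ and $3\eta$.

\medskip\noindent\textbf{Step 2: small loops.} We claim that the closed set
\[
Q(y,\omega)=\{q\in E:h(y,u,\omega)+q\cdot\pi g(u)\ge0\text{ for all }u\in U_0\}
\]
is nonempty. Consider a convex combination with $u_i\in U_0$ and $\sum a_i\pi g(u_i)=0$. Using each $u_i$ for a time $a_i\tau$ gives a loop from $y$. Letting $\tau\to0$ in \eqref{loops}, we get $\sum a_ih(y,u_i,\omega)\ge0$. Thus the bounded convex function
\[
b\mapsto\inf\Big\{\sum a_ih(y,u_i,\omega):u_i\in U_0,\ \sum a_i\pi g(u_i)=b\Big\}
\]
on $\cK_0$ is nonnegative at the relative interior point $0$. The negative of any subgradient at $0$ belongs to $Q(y,\omega)$, which proves the claim. Note that $|q|\le\sup|h|/\beta$ on $Q(y,\omega)$.

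If the sets $Q(y,\omega)$ have a common point, then \eqref{O} follows. This is so when $E=\{0\}$. It is also so under Assumption \ref{A5}(c). In that case any two of the functions $h(y,\cdot,\omega)$ are ordered, a property that passes to the support $\Omega$ by closure. The compact sets $Q(y,\omega)$ are then nested.

\medskip\noindent\textbf{Step 3: the case $\dim E\ge2$.} For $b\in\cK_0$, let $\phi_S(b)$ be the infimum of $\sum a_i\cR_i/S$ over convex combinations with $\sum a_i\pi\Delta_i=Sb$. Here the paths have duration $S$ and controls in $U_0$, and each has its own environment in $\Omega$. The function $\phi_S$ is bounded and convex. We show that
\begin{equation}\label{phiS}
\phi_S(0)\ge-C/N\qquad\text{for integers }N\ge\nu+3\text{ and all }S\ge N^4 .
\end{equation}
In this step, constants do not depend on $N$ or $S$. For large $N$, \eqref{phiS} implies \eqref{O}, with $q$ the negative of a subgradient of $\phi_S$ at $0$.

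Choose a combination within $1/N$ of $\phi_S(0)$. By Carath\'eodory's theorem we may assume that it involves at most $\nu+2$ paths. Take $\lfloor Na_i\rfloor$ copies of the $i$th path. We obtain at most $N$ pieces, with
\[
\Big|\sum_j\pi\Delta_j\Big|\le CS,\qquad\sum_j\cR_j\le NS\phi_S(0)+CS .
\]
Place the pieces end to end in $E$. Then translate them by independent vectors, uniformly distributed in the ball of radius $S/N$ in $E$. The unit neighbourhood of a piece has volume at most $CS$ in $E$. Since $\dim E\ge2$, a given point of one piece falls in the unit neighbourhood of another given piece with probability at most $CS(N/S)^2$. The expected total time that pieces spend within distance $1$ of other pieces is therefore at most $CN^4\le CS$. Fix translations for which this bound holds.

Join the end of each piece to the start of the next, and the end of the last to the start of the first, using controls in $U_0$. The gaps lie in $E$ and have total length at most $CS$, so this takes a time at most $CS/\beta$. We have built a loop.

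Let $\omega_j\in\Omega$ be the environment of the $j$th piece, translated together with it. Let $Y_j$ be the set of points of this piece at distance more than $1$ from all the other pieces. The event
\[
\big\{\omega:|h(\cdot,\cdot,\omega)-h(\cdot,\cdot,\omega_j)|\le1/N\text{ on }Y_j\times U\big\}\in\cF(Y_j)
\]
contains a neighbourhood of $\omega_j$, so it has positive probability. By Assumption \ref{A3} these events are independent. Hence some $\omega\in\Omega$ belongs to all of them. In this environment the loop has $\cR\le NS\phi_S(0)+CS$. Now \eqref{loops} gives \eqref{phiS}.

\medskip\noindent\textbf{Step 4: the remaining case.} If $\dim E=1$, then Assumption \ref{A5}(a) fails at $x_0$. We have dealt with (c), so we may assume (b). Then $\pi G$ is a segment with the origin in its relative interior, and $U_0=U_G$. We prove (i) and (ii) directly.

Fix $\omega$ and choose $q(y)\in Q(y,\omega)$ for each $y$. By uniform continuity and the bound on $q$, there are $\rho,\delta,C>0$, independent of these choices, such that
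\begin{equation}\label{pointwise}
L(z,y',u)+p\cdot f(x,u)-\lambda+q(y)\cdot\pi f(x,u)+C\dist(u,U_G)\ge-\eta/2
\end{equation}
for all $u\in U$, $|z-z_0|\le\delta$ and $|y'-y|\le2\rho$. For small $\delta$ we have $\pi F(x)\subset b+\R e$, where $e$ and $b$ depend on $x$ and satisfy $|e|=1$, $b\perp e$ and $|b|\le M\delta$. Also $b=0$ when $x=x_0$.

A $z$-path of duration $n$ has the form $y(s)=y(0)+sb+\xi(s)e$. If $x=x_0$ or $|\pi\Delta|\le\rho$, then $n|b|\le\rho$. We may then use \eqref{pointwise} at $y'=y(s)$ with the vector $q_*(\xi(s))$, where $q_*(\xi)=q(y(0)+\rho\lfloor\xi/\rho\rfloor e)$. Integration gives
\[
\cR+C\cD\ge-\frac{\eta n}2-\int_0^nq_*(\xi(s))\cdot b\,ds-\int_0^{\xi(n)}q_*(\xi)\cdot e\,d\xi .
\]
For small $\delta$, the right side is at least $-\eta n-C'|\xi(n)|$. Since $\xi(n)=e\cdot\pi\Delta$, both (i) and (ii) follow.
\end{proof}

\subsection{The lower tail}

\begin{proof}[Proof of Lemma \ref{tail}]
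Let $\kappa$ be the infimum of the numbers $a>0$ for which the sequence $P(I_n(0)\le-an)$ is negligible. It is finite because $h$ is bounded. By stationarity and a finite net, it suffices to show that $\kappa=0$.

Suppose $\kappa>0$. Put $h'=h+\kappa$, and let $M'>0$ bound $|h'|$. By Lemma \ref{orient}(i), there are a unit vector $e$ and a constant $C$ such that
\begin{equation}\label{linger}
\int h'\ge\frac{\kappa\tau}2-C\quad\text{along every $G$-path of duration $\tau$ with }|e\cdot\pi\Delta|\le1 .
\end{equation}
Consider the slabs $\Sigma_i=\{i\le y\cdot e<i+1\}$, $i\in\Z$. For a $G$-path of duration $n$ from the origin, call a slab \emph{slow} if the path spends a time more than $n^{1/4}$ in it. Let $Z\subset[0,n]$ be the set of times spent in slow slabs. This set depends on the control but not on the environment. For each unit lattice cube $\square\subset\R^d$ that meets $nG$, let
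\[
X_\square=\inf\Big\{\int_{[0,n]\setminus Z}h'\,ds+M'|Z|\Big\},
\]
where the infimum is over these paths with $\Delta\in\square$. There are $O(n^d)$ such cubes. Steps 1 and 2 show that
\begin{equation}\label{contra}
P\big(\min\nolimits_\square X_\square\le\kappa n/2\big)
\end{equation}
is negligible, and Step 3 shows that it is not.

\medskip\noindent\textbf{Step 1: the mean.} Fix $b\in\square\cap nG$. Since $v$ is in the relative interior of $G$, there is $\tau>0$, independent of $n$ and $\square$, such that $v+(b-\Delta)/\tau\in G$ for all $\Delta\in\square\cap nG$. Each competing path can thus be continued for a time $\tau$ to a $G$-path with total displacement $b+\tau v=(n+\tau)w$. Here $w\in G$ is deterministic. Hence
\[
X_\square+M'\tau\ge A_{n+\tau}(z_0,0,w)+(n+\tau)(p\cdot w-\lambda+\kappa).
\]
By \eqref{Linf}, the inequality $L_\infty\ge\tL$ and \eqref{subgrad}, we get $\E X_\square\ge\kappa n-M'\tau$.

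\medskip\noindent\textbf{Step 2: concentration.} Let $\cG_i=\cF(\{y\cdot e<i+1\})$. Define $X^i$ in the same way as $X_\square$, with $h'$ replaced by zero on $\Sigma_i\cup\Sigma_{i+1}$. Slow slabs do not contribute to the integral, so $|X_\square-X^i|\le2M'n^{1/4}$. The variable $X^i$ is measurable with respect to $\cG_{i-1}\vee\cF(\{y\cdot e\ge i+2\})$, and the second $\sigma$-algebra is independent of $\cG_i$. Thus $\E[X^i|\cG_i]=\E[X^i|\cG_{i-1}]$. The martingale $\E[X_\square|\cG_i]$ therefore has increments bounded by $4M'n^{1/4}$. It passes from $\E X_\square$ to $X_\square$ in $O(n)$ steps. Azuma's inequality gives
\[
P\big(X_\square\le\E X_\square-\kappa n/4\big)\le\exp(-c\sqrt n),
\]
with $c>0$ independent of $n$ and $\square$. Together with Step 1, this shows that \eqref{contra} is negligible.

\medskip\noindent\textbf{Step 3: the cheapest paths spend little time in slow slabs.} Choose $\eta>0$ with $(1+36M'/\kappa)\eta\le\kappa/2$. By the definition of $\kappa$, there are $j$ and infinitely many $n$ such that, with probability at least $n^{-j}$, some $G$-path of duration $n$ from the origin has
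\begin{equation}\label{cheap}
\int_0^nh'\le\eta n .
\end{equation}
Put $l=\lceil n^{1/8}\rceil$. The definition of $\kappa$, with a net of $O(n^\nu)$ starting points, also gives the following. Outside an event of negligible probability, all $G$-paths of duration $l$ that start in $\{|y|\le Mn\}$ have $\int h'\ge-\eta l$. So for infinitely many $n$, with probability at least $n^{-j}/2$, there is a path that satisfies \eqref{cheap} and
\begin{equation}\label{sub}
\int_Jh'\ge-\eta|J|-M'l\qquad\text{for every interval }J\subset[0,n].
\end{equation}

For each slow slab of this path, take the smallest closed interval containing all its visiting times. These finitely many intervals cover $Z$. Each is longer than $n^{1/4}$, and \eqref{linger} applies on it. By the Vitali covering lemma, a disjoint subfamily has total length at least $|Z|/3$. It has at most $n^{3/4}$ members. Using \eqref{linger} on these members and \eqref{sub} on the complementary intervals, we obtain
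\[
\eta n\ge\frac{\kappa|Z|}6-Cn^{3/4}-\eta n-M'l(n^{3/4}+1).
\]
Hence $|Z|\le18\eta n/\kappa$ for large $n$, and
\[
\int_{[0,n]\setminus Z}h'+M'|Z|\le\eta n+2M'|Z|\le\frac{\kappa n}2 .
\]
So \eqref{contra} is at least $n^{-j}/2$ for infinitely many $n$. This contradiction proves that $\kappa=0$.
\end{proof}

\end{document}
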